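# Cross-Validation with Artificial Outliers for the LAD Fused Lasso and Other Penalized Quantile Fits of Bounded Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least absolute deviations fused lasso signal approximator (LAD-FLSA) is meant for noise about which little is known. Yet the correct weight for its degrees of freedom in a tuning criterion depends on the noise density. We propose a form of cross-validation in which each held-out observation is replaced by an outlier of random sign, and we return one of the resulting fits. The signal and all fits are confined to a known interval. The observations are independent, with unknown and possibly different distributions. Their densities are bounded above and below near the target quantile, and they fall beyond each end of the interval with probability bounded below. No moment or design conditions are imposed.

For any finite family of convex penalties, we prove an oracle inequality with leading constant $1+\epsilon$, outside an event of probability $\epsilon$, relative to the ordinary full-data fits. The remainder consists of a leverage term and a logarithmic multiple of the square root of the risk plus the degrees of freedom. No estimator can dispense with the leverage term in general. For the LAD-FLSA, compared with all tunings having $\lambda_2\ge(\log n)^2$, the remainder in the total risk is $O(J_0+(\log n)^5)$ for signals with $J_0$ blocks, and $O((\log n)^5)$ for signals of bounded variation.

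## 1 Introduction

Copy number profiles and similar data are commonly modeled as
$$y_i=\mu_i^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with a sparse, blocky signal and noise that contains outliers. Gao (2021) studied the LAD-FLSA, which minimizes
$$\sum_{i=1}^n|y_i-\mu_i|+\lambda_1\sum_{i=1}^n|\mu_i|+\lambda_2\sum_{i=2}^n|\mu_i-\mu_{i-1}|.\tag{1}$$
That paper assumes only i.i.d. errors with median zero and a density that is continuous and positive near zero. It proposes to choose $(\lambda_1,\lambda_2)$ by adding a multiple of the degrees of freedom to the absolute loss, and it leaves the behavior of data-driven tuning as an open problem.

The problem is common to all penalized quantile regression. Criteria based on degrees of freedom go back to Koenker, Ng and Portnoy (1994), Yuan (2006) and Li and Zhu (2008). In sparse linear models, data-driven choices are known to give good rates or consistent selection under design conditions (Belloni and Chernozhukov, 2011; Zheng, Peng and He, 2015). For the quantile fused lasso, Madrid Padilla and Chatterjee (2022), Zhang and Chatterjee (2023) and Ghoshal and Chatterjee (2026) treat prescribed tuning parameters.

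More is known for squared loss. Li (1987) showed that linear estimators can be tuned asymptotically as well as by an oracle. Bellec and Zhang (2021) gave oracle inequalities for nonlinear estimators under Gaussian noise. Chaudhuri and Chatterjee (2023) obtained nearly optimal rates for several cross-validated denoisers. General inequalities for cross-validation, such as those of van der Vaart, Dudoit and van der Laan (2006), concern i.i.d. sampling and compare with fits from a smaller sample. We know of no published result with leading constant near one for general convex penalties, fixed designs and unknown error distributions.

Both standard approaches meet an obstacle. Rescaling the data rescales the loss in (1) but leaves the number of blocks unchanged, so the weight of the degrees of freedom must depend on the noise. Ordinary cross-validation can miss overfitting entirely. If $\mu^0=0$, $\lambda_2=0$ and $0<\lambda_1<1$, the fit is exactly right at every deleted point and reproduces the noise at every retained point.

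Our remedy uses a special feature of the absolute loss. The fit sees a non-interpolated observation only through the sign of its residual. If a held-out observation is replaced by an outlier of random sign, the fit therefore has little information about which points were held out. Under the conditions of Section 2, we obtain the following results.

- For every convex penalty, the rescaled error at the replaced points bounds the total error from above, with constant near one and exponentially high probability (Theorem 1).
- Replacing a fraction $\alpha$ of the data changes the law of the fit by $O(\alpha\sqrt{\mathrm{df}+\mathrm{risk}})$ in total variation. The sample size does not appear in this bound (Theorem 2).
- The selected fit satisfies an oracle inequality with constant $1+\epsilon$, outside an event of probability $\epsilon$, without any estimate of an error density (Theorem 3). The inequality contains a leverage term that no estimator can remove (Theorem 4).
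- For the LAD-FLSA with $\lambda_2\ge(\log n)^2$, the remainder terms are controlled for every bounded signal (Theorem 5).

Section 2 gives notation and conditions. Section 3 introduces the procedure, Section 4 treats the degrees of freedom, and Section 5 contains the oracle inequalities. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

We allow any quantile level $\tau\in(0,1)$ and write $\rho(v)=v\{\tau-I(v<0)\}$. Let $F_i$ be the distribution function of $y_i$. We use two conditions.

- **(A1)** The $y_i$ are independent, $F_i(\mu_i^0)=\tau$ and $|\mu_i^0|\le B-a$ for some $a>0$. Each $F_i$ has no atom in $[-B,B]$. On $[\mu_i^0-a,\mu_i^0+a]$ it has a density between $\underline f>0$ and $\overline f<\infty$.
- **(A2)** $F_i(-B)\ge\kappa$ and $1-F_i(B)\ge\kappa$ for some $\kappa>0$.

Only $B$ and $\tau$ are known. For a bounded signal, (A1) follows from the error assumption of Gao (2021). For i.i.d. errors, (A2) holds whenever their support is unbounded on both sides, as with normal, double exponential and Cauchy errors. Throughout, $n\ge2$, and $c,C$ denote positive constants that depend only on the constants in the conditions being assumed.

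A *penalty* is a lower semicontinuous convex function $P:[-B,B]^n\to(-\infty,\infty]$ that is not identically infinite. For $z\in\mathbb R^n$, let $m(z)$ be the minimizer of smallest Euclidean norm of
$$\sum_{i=1}^n\rho(z_i-m_i)+P(m),\qquad m\in[-B,B]^n.\tag{2}$$
The LAD-FLSA is the case where $\tau=1/2$ and $P$ is half the penalty in (1). Trend filtering, graph penalties and shape constraints are included. So are lasso, group lasso and ridge regression with any design $X$, through $P(m)=\inf\{p(\beta):X\beta=m\}$.

Let $\{P_\lambda:\lambda\in\Theta\}$ be a family of $M$ penalties with fitting maps $m^\lambda$. The ordinary fits are $\hat\mu^\lambda=m^\lambda(y)$. Write $[v]_L^U$ for the point of $[L,U]$ nearest to $v$.

**Lemma 1.** *Let $m=m(z)$.*

*(i) If, for each $i$, either $z_i'=m_i$ or $\operatorname{sgn}(z_i'-m_i)=\operatorname{sgn}(z_i-m_i)$, then $m(z')=m$.*

*(ii) There are $L_i\le U_i$ in $[-B,B]$, depending only on $(z_j)_{j\ne i}$, such that $m_i(z)=[z_i]_{L_i}^{U_i}$.*

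Part (i) is the invariance property of Koenker and Bassett (1978). Gibbs, Cherian and Candès (2025) use related leave-one-out structure to correct the coverage of quantile regression. We need four quantities.

**(I)** With $u_i(t)=F_i(t)-\tau$, the excess prediction loss of a vector $m$ is
$$R(m)=\sum_iR_i(m_i),\qquad R_i(v)=E\{\rho(y_i-v)-\rho(y_i-\mu_i^0)\}=\int_{\mu_i^0}^vu_i(t)\,dt .$$
Under (A1), for $v\in[-B,B]$,
$$c|v-\mu_i^0|\le|u_i(v)|\le C|v-\mu_i^0|,\qquad c(v-\mu_i^0)^2\le R_i(v)\le\min\{C(v-\mu_i^0)^2,2B\}.\tag{3}$$

**(II)** The risk is $r_\lambda=ER(\hat\mu^\lambda)$. It is a total over the $n$ points, not an average.

**(III)** The degrees of freedom are $\mathrm{df}_\lambda=E\,\#\{i:\hat\mu_i^\lambda=y_i\}$. By Lemma 1 this equals $E\sum_i\partial\hat\mu_i^\lambda/\partial y_i$.

**(IV)** The leverage term is
$$\Gamma_\lambda=\sum_iE\int_{L_i}^{U_i}u_i(t)^2\,dt,$$
where $L_i,U_i$ are computed from $P_\lambda$ and $y$.

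**Lemma 2.** *(i) Under (A1), for fixed $-B\le L\le U\le B$,*
$$\tau R_i(L)+(1-\tau)R_i(U)=ER_i([y_i]_L^U)+\int_L^Uu_i(t)^2\,dt .\tag{4}$$
*(ii) Under (A1) and (A2), for every penalty,*
$$\Gamma_\lambda\le r_\lambda/\kappa,\qquad\Gamma_\lambda\le C\,E\sum_i|\hat\mu_i^\lambda-\mu_i^0|^3,\qquad\mathrm{df}_\lambda\le C\sqrt{nr_\lambda}.$$

Thus the risk is quadratic in the estimation errors, while the leverage term is at most cubic.

## 3 Cross-validation with artificial outliers

Draw $V_i$ uniformly from $(0,1)$. Let $\zeta_i=-2B$ with probability $\tau$ and $\zeta_i=2B$ otherwise. All these draws are independent of each other and of the data. For $0<\alpha\le1/2$, put
$$D_\alpha=\{i:V_i\le\alpha\},\qquad z_i^\alpha=\begin{cases}\zeta_i,&i\in D_\alpha,\\ y_i,&i\notin D_\alpha.\end{cases}$$
On $[-B,B]$ the distribution function of $z_i^\alpha$ is $G_i=(1-\alpha)F_i+\alpha\tau$. Its $\tau$th quantile is therefore still $\mu_i^0$.

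Fix a finite set $\mathcal A\subset(0,1/2]$ and a number $H\ge1$. A *candidate* is a pair $j=(\lambda_j,\alpha_j)\in\Theta\times\mathcal A$, with fit $\tilde\mu^j=m^{\lambda_j}(z^{\alpha_j})$. Two candidates are compared on the observations that neither has used:
$$\Delta(j,k)=\frac1\beta\sum_{i\in D_\beta}\{\rho(y_i-\tilde\mu_i^j)-\rho(y_i-\tilde\mu_i^k)\}+\frac H{\alpha_j}-\frac H{\alpha_k},\qquad\beta=\min(\alpha_j,\alpha_k).$$
The estimator is
$$\mu^*=\tilde\mu^{\hat\jmath},\qquad\hat\jmath\in\arg\min_j\max_k\Delta(j,k).\tag{5}$$
If $\mathcal A$ has one element, $H$ cancels and (5) simply minimizes the held-out loss.

Selection by penalized pairwise comparisons is in the spirit of Baraud (2011). Perturbing the responses to estimate fixed-design prediction error goes back to Breiman (1992); see also Efron (2004). Those perturbations require a model for the noise, whereas ours does not.

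The held-out loss of $j=(\lambda,\alpha)$ estimates, up to a term free of $\lambda$,
$$W_j=\frac1\alpha\sum_{i\in D_\alpha}R_i(\tilde\mu_i^j).$$
The difficulty is to pass from $W_j$ to $R(\tilde\mu^j)$, because the fit depends on $D_\alpha$. The next lemma reduces this question to a single observation.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $z_i$ be a real function of $\xi_i$ with no atom in $[-B,B]$. Let $h_i(v,\xi_i)\ge0$ be bounded, measurable and continuous in $v$. Suppose that*
$$E\,h_i([z_i]_L^U,\xi_i)\le1\quad\text{for all }i\text{ and all fixed }-B\le L\le U\le B .$$
*Then, for every penalty, $E\prod_ih_i(m_i(z),\xi_i)\le1$.*

The proof treats the fit as a censoring mechanism. The likelihood factorization it uses is analogous to those for coarsening at random (Heitjan and Rubin, 1991) and for stopping sets (Zuyev, 1999).

**Theorem 1.** *Suppose (A1) holds. Let $0<\epsilon<1$ and $x\ge1$.*

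*(i) For each candidate $j$, with probability at least $1-e^{-x}$,*
$$(1-\epsilon)R(\tilde\mu^j)\le W_j+\frac{4Bx}{\epsilon\alpha_j}.$$

*(ii) If $H\ge C\epsilon^{-2}\{x+\log(M|\mathcal A|^2)\}$, then with probability at least $1-3e^{-x}$,*
$$R(\mu^*)\le(1+\epsilon)\min_j\{W_j+H/\alpha_j\}.$$

Since $W_j\le R(\tilde\mu^j)/\alpha_j$, the choice $\epsilon=1/2$ gives a first oracle inequality.

**Corollary 1.** *Under (A1), with $\mathcal A=\{1/2\}$ and $x\ge1$, with probability at least $1-3e^{-x}$,*
$$R(\mu^*)\le3\min_\lambda R(\tilde\mu^{(\lambda,1/2)})+C(x+\log M).$$

This compares $\mu^*$ only with fits to the modified data. We next relate those to the ordinary fits.

## 4 Degrees of freedom and stability

**Theorem 2.** *Suppose (A1) and (A2) hold. For every penalty $P_\lambda$ and $0<\alpha\le1/2$, the total variation distance between the laws of $m^\lambda(z^\alpha)$ and $m^\lambda(y)$ is at most*
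$$2\alpha\sqrt{\mathrm{df}_\lambda+Cr_\lambda}.$$

This gives the degrees of freedom a second interpretation. Together with the risk, they bound the Fisher information that the fit and its residual signs carry about the replacement rate. For example, if both are of order $n^{1/3}$, then $o(n^{5/6})$ observations can be replaced with a vanishing effect on the law of the entire fitted vector.

Theorem 1 is useful when $1/\alpha$ is small compared with the risk. Theorem 2 is useful when $1/\alpha$ is large compared with $\sqrt{\mathrm{df}_\lambda+r_\lambda}$. Rule (5) does not need to know where this range lies.

## 5 Oracle properties

From now on, $\mathcal A=\{2^{-k}:1\le k\le\lceil\log_2n\rceil\}$.

### 5.1 General convex penalties

**Theorem 3.** *Suppose (A1) and (A2) hold. Let $0<\epsilon<1$ and $H\ge C\epsilon^{-2}\log(2M|\mathcal A|/\epsilon)$. For any family of $M$ penalties, there is an event $\Omega$ of probability at least $1-\epsilon$ such that*
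$$E\{R(\mu^*)I(\Omega)\}\le\min_{\lambda\in\Theta}\Big\{(1+\epsilon)(r_\lambda+\Gamma_\lambda)+\frac{CH}{\epsilon^2}\sqrt{1+r_\lambda+\mathrm{df}_\lambda}\Big\}.\tag{6}$$

All quantities on the right refer to ordinary fits from the unmodified data. The constants do not depend on the design or on the penalties. Only the remainder terms of the comparison fit enter, so the family may also contain fits that interpolate the data. By Lemma 2, the first term is never more than a constant multiple of $r_\lambda$. Letting $\epsilon\to0$ slowly gives the following.

**Corollary 2.** *Let (A1) and (A2) hold with fixed constants as $n\to\infty$, and let $H/\log(2M|\mathcal A|)\to\infty$. Suppose a minimizer $\lambda$ of the risk satisfies*
$$E\sum_i|\hat\mu_i^\lambda-\mu_i^0|^3=o(r_\lambda),\qquad H^2(1+r_\lambda+\mathrm{df}_\lambda)=o(r_\lambda^2).$$
*Then $E\{R(\mu^*)I(\Omega_n)\}\le\{1+o(1)\}\min_\lambda r_\lambda$ for events $\Omega_n$ whose probabilities tend to one. The second condition holds whenever $r_\lambda/(n^{1/3}H^{4/3})\to\infty$.*

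Some condition on leverage is needed, whatever procedure is used.

**Theorem 4.** *Let $\tau=1/2$ and $B=2$, and let $\Theta$ consist of the LAD-FLSA tunings $(0,0)$ and $(2,0)$. For every $\gamma\ge1$ there are constants in (A1) and (A2) for which the following holds. No sequence of estimators $\check\mu\in[-B,B]^n$, randomized or not, satisfies*
$$E\{R(\check\mu)I(\Omega)\}\le\gamma\min_\lambda r_\lambda+o(n)$$
*uniformly over the models with i.i.d. errors that obey these conditions. Here $\Omega$ may be any model-dependent event of probability at least $0.9$.*

The last term of (6) is $O(H\sqrt n)$ for fixed $\epsilon$. Hence $\Gamma_\lambda$ cannot be deleted from (6).

### 5.2 The LAD-FLSA

Let $\tau=1/2$, and let $\lambda=(\lambda_1,\lambda_2)$ range over $[0,\infty)^2$. Let $J(\delta)$ be the smallest number of intervals that partition $\{1,\dots,n\}$ and on each of which $\mu^0$ oscillates by at most $\delta$. If $\mu^0$ has $J_0$ blocks, then
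$$J(\delta)\le\min\Big\{J_0,\ 1+\delta^{-1}\sum_{i=2}^n|\mu_i^0-\mu_{i-1}^0|\Big\}.\tag{7}$$

**Lemma 4.** *Suppose (A1) and (A2) hold.*

*(i) There are at most $Cn^6$ distinct maps $m^\lambda$. Each is the minimum norm solution of (1), truncated to $[-B,B]$.*

*(ii) For all $\lambda$, $\ \mathrm{df}_\lambda\le C(1+r_\lambda)\log n$.*

*(iii) For $0<\delta<1$, $n\ge n_0(\delta)$ and $\lambda_2\ge(\log n)^2$, $\ \Gamma_\lambda\le C\delta r_\lambda+C_\delta J(\delta)$.*

By (i), rule (5) can be applied to the whole quadrant, keeping one representative of each map.

**Theorem 5.** *Suppose (A1) and (A2) hold, and apply (5) to all LAD-FLSA tunings with $H=(\log n)^2$. For each $0<\epsilon<1$ there are $\delta>0$, $C_\epsilon$ and $n_0$, depending only on $\epsilon$ and the constants in the conditions, with the following property. For $n\ge n_0$ there is an event $\Omega$ of probability at least $1-\epsilon$ such that*
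$$E\{R(\mu^*)I(\Omega)\}\le(1+\epsilon)\inf_{\lambda_1\ge0,\ \lambda_2\ge(\log n)^2}r_\lambda+C_\epsilon\{J(\delta)+(\log n)^5\}.$$

*Remark 1: The procedure in Theorem 5 depends only on the data, its own randomization and $B$. The comparison is with the best tuning for the actual signal and the actual error distributions. Truncation can only lower $R$, so the bound also holds with the risk of the untruncated minimum norm solution.*

*Remark 2: By (7), the remainder is $O((\log n)^5)$ for signals of bounded variation, for which the minimax total risk is of order $n^{1/3}$. For blocky signals it is $O(J_0+(\log n)^5)$, with no condition on block lengths or on the smallest jump.*

## 6 Concluding remarks

For bounded signals, convex-penalized quantile fits can be tuned with leading constant near one without knowing or estimating the error distributions, up to the remainders in (6). For the LAD-FLSA this gives a positive answer, in terms of risk, to the tuning problem raised by Gao (2021).

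Several restrictions remain. The estimator $\mu^*$ is a fit to the modified data, and we prove nothing about refitting the selected penalty to the original data. Theorems 3 and 5 exclude an event of small probability. The constants depend on $B$ and $\kappa$. Our results do not concern recovery of the jump set or the BIC itself. Finally, Lemma 3 relies on independence, so the dependent errors mentioned by Gao (2021) need a different argument.

## Appendix

The map $m(\cdot)$ is Borel. Indeed, it is the pointwise limit as $t\downarrow0$ of the continuous maps obtained by adding $t\|m\|_2^2$ to (2). We omit $\lambda$ when it is fixed.

**Proof of Lemma 1**

Let $\Phi_z$ be the objective in (2). For all sufficiently small $d$,
$$\rho(z_i'-m_i-d_i)-\rho(z_i'-m_i)\ge\rho(z_i-m_i-d_i)-\rho(z_i-m_i).$$
This is an equality when the signs agree, and it follows from subadditivity of $\rho$ when $z_i'=m_i$. Hence, for small feasible $d$,
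$$\Phi_{z'}(m+d)-\Phi_{z'}(m)\ge\Phi_z(m+d)-\Phi_z(m)\ge0 .$$
By convexity, $m$ minimizes $\Phi_{z'}$. Every nearby minimizer of $\Phi_{z'}$ also minimizes $\Phi_z$, and so has norm at least $\|m\|_2$. The set of minimizers is convex, so $m$ is its point of smallest norm. This proves (i).

Let $L_i$ and $U_i$ be the values of $m_i$ at $z_i=-2B$ and $z_i=2B$. By (i), $m_i=L_i$ whenever $z_i\le L_i$, and $m_i=U_i$ whenever $z_i\ge U_i$. This forces $L_i\le U_i$. Now let $L_i<z_i<U_i$. If $m_i>z_i$, then (i) gives $m_i=L_i<z_i$, a contradiction. The case $m_i<z_i$ is symmetric, so $m_i=z_i$. $\square$

**Proof of Lemma 2**

We have $R_i([y_i]_L^U)=R_i(L)+\int_L^Uu_i(t)I(y_i>t)\,dt$. The left side of (4) equals $R_i(L)+(1-\tau)\int_L^Uu_i(t)\,dt$. Since $(1-\tau)-\{1-F_i(t)\}=u_i(t)$, (4) follows.

For $|t|<B$, call $i$ *wrong at level $t$* if $I(\hat\mu_i>t)\ne I(\mu_i^0>t)$. Let $w_i(t)$ be the probability of this event, and put $\pi_i(t)=\Pr(L_i\le t<U_i)$. Then
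$$r=\sum_i\int_{-B}^Bw_i|u_i|\,dt,\qquad\Gamma=\sum_i\int_{-B}^B\pi_iu_i^2\,dt,\qquad\pi_i\le w_i/\kappa.\tag{8}$$
For the last inequality, note that on $\{L_i\le t<U_i\}$ we have $\hat\mu_i>t$ exactly when $y_i>t$. That event is independent of $y_i$, so (A2) applies. The two bounds on $\Gamma$ now follow from (8), using $|u_i|\le1$ and (3) respectively.

Split the interpolated points according to whether $|y_i-\mu_i^0|\le a$. Each point of the second kind contributes at least $c$ to $R(\hat\mu)$, so
$$\mathrm{df}\le\overline f\sum_iE(U_i-L_i)+Cr.\tag{9}$$
For any $\theta>0$, splitting at $|t-\mu_i^0|=\theta$ gives
$$\sum_iE(U_i-L_i)=\sum_i\int\pi_i\,dt\le2n\theta+Cr/\theta.$$
Optimize over $\theta$ and use $r\le2Bn$. $\square$

**Proof of Lemma 3**

Define the pattern of $z$ by $s_i(z)=\operatorname{sgn}\{z_i-m_i(z)\}$. Fix $s\in\{-1,0,1\}^n$ and let $\mathcal E=\{i:s_i=0\}$. Complete a vector $z_{\mathcal E}\in[-B,B]^{\mathcal E}$ by placing $2Bs_i$ in each other coordinate. Let $m^s=m^s(z_{\mathcal E})$ be the fit to the completed vector, and let $\mathcal C_s$ be the set of $z_{\mathcal E}$ for which its pattern is $s$.

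By Lemma 1(i), a vector $z$ has pattern $s$ if and only if $z_{\mathcal E}\in\mathcal C_s$ and $\operatorname{sgn}(z_i-m_i^s)=s_i$ for all $i\notin\mathcal E$. In that case $m(z)=m^s$. On $[-B,B]$ define
$$p_i^-(v)=E\{h_i(v,\xi_i)I(z_i<v)\},\quad p_i^+(v)=E\{h_i(v,\xi_i)I(z_i>v)\},\quad\nu_i(dv)=E\{h_i(z_i,\xi_i)I(z_i\in dv)\}.$$
For any measurable $\psi\ge0$, independence and Fubini's theorem give
$$E\Big\{\psi(m(z),s(z))\prod_ih_i(m_i(z),\xi_i)\Big\}=\sum_s\int_{\mathcal C_s}\psi(m^s,s)\prod_{s_i=-1}p_i^-(m_i^s)\prod_{s_i=1}p_i^+(m_i^s)\prod_{s_i=0}\nu_i(dz_i).\tag{10}$$
The sets $\mathcal C_s$ and the maps $m^s$ do not depend on the law of $z$.

The hypothesis states that $p_i^-(L)+\nu_i([L,U])+p_i^+(U)\le1$ for $L\le U$. Put
$$F_i^*(v)=\max_{-B\le L\le v}\{p_i^-(L)+\nu_i([L,v])\}.$$
This function is continuous, and $F_i^*(v)-\nu_i([-B,v])$ is nondecreasing. Consequently
$$p_i^-\le F_i^*,\qquad p_i^+\le1-F_i^*,\qquad\nu_i\le dF_i^*.$$
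Extend $F_i^*$ to a probability law by placing mass $F_i^*(-B)$ at $-2B$ and mass $1-F_i^*(B)$ at $2B$.

Take $\psi=1$ in (10) and insert the three upper bounds. The result is the right side of (10) for independent data with laws $F_i^*$ and with $\psi=h_i=1$. It therefore equals one. $\square$

**Proof of Theorem 1**

(i) Let $\xi_i=(y_i,V_i,\zeta_i)$ and $\alpha=\alpha_j$. Fix $L\le U$, and put
$$X=R_i([z_i^\alpha]_L^U),\qquad Y=\alpha^{-1}I(i\in D_\alpha)X,\qquad q=\tau R_i(L)+(1-\tau)R_i(U).$$
Then $EY=q$. By (4),
$$EX=\alpha q+(1-\alpha)ER_i([y_i]_L^U)\le q.$$
Also $0\le X\le2B$ and $0\le Y\le2B/\alpha$, so $E(X^2+Y^2)\le4Bq/\alpha$. Take $\theta=\epsilon\alpha/(4B)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$E\exp[\theta\{(1-\epsilon)X-Y\}]\le1-\theta\epsilon q+4B\theta^2q/\alpha=1 .$$
Apply Lemma 3 with $h_i(v,\xi_i)=\exp[\theta R_i(v)\{1-\epsilon-\alpha^{-1}I(i\in D_\alpha)\}]$. It gives
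$$E\exp[\theta\{(1-\epsilon)R(\tilde\mu^j)-W_j\}]\le1,$$
and Markov's inequality proves (i).

(ii) Put $\eta=\epsilon/20$ and $x'=x+\log(M|\mathcal A|^2)$. For a candidate $j$ and $\beta\le\alpha=\alpha_j$, let
$$T_\beta(j)=\beta^{-1}\sum_{i\in D_\beta}\{\rho(y_i-\tilde\mu_i^j)-\rho(y_i-\mu_i^0)\}.$$
Condition on $D_\alpha$ and $z^\alpha$, which fixes $\tilde\mu^j$. For $i\in D_\alpha$, the $y_i$ keep their laws, the $V_i$ are uniform on $(0,\alpha)$, and all are independent.

Thus $T_\beta(j)$ is conditionally a sum of independent terms bounded by $2B/\beta$. Its mean is $W_j$. By (3), its variance is at most
$$(\alpha\beta)^{-1}\sum_{i\in D_\alpha}(\tilde\mu_i^j-\mu_i^0)^2\le CW_j/\beta.$$
Bernstein's inequality gives, with probability at least $1-2e^{-x'}$,
$$|T_\beta(j)-W_j|\le\eta W_j+\frac{Cx'}{\eta\beta}\le\eta\Big(W_j+\frac H\beta\Big).$$

Write $Q_j=W_j+H/\alpha_j$. Take a union bound over these events and over those in (i), used with $\eta$ and $x'$. With probability at least $1-3e^{-x}$, for all $j,k$,
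$$|\Delta(j,k)-(Q_j-Q_k)|\le2\eta(Q_j+Q_k),\qquad(1-\eta)R(\tilde\mu^j)\le Q_j .$$
Let $j_0$ minimize $Q_j$. Then $\max_k\Delta(j_0,k)\le4\eta Q_{j_0}$. The definition of $\hat\jmath$ gives
$$(1-2\eta)Q_{\hat\jmath}-(1+2\eta)Q_{j_0}\le\Delta(\hat\jmath,j_0)\le4\eta Q_{j_0}.$$
Hence $R(\mu^*)\le(1+6\eta)(1-3\eta)^{-1}Q_{j_0}\le(1+\epsilon)Q_{j_0}$. $\square$

**Proof of Theorem 2**

For a fit $m$ with pattern $s$, define
$$\sigma_i=\begin{cases}-u_i(m_i)/F_i(m_i),&s_i=-1,\\-1,&s_i=0,\\u_i(m_i)/\{1-F_i(m_i)\},&s_i=1,\end{cases}\qquad Z=\prod_i(1+\alpha\sigma_i).$$
Then $-1\le\sigma_i\le1/\kappa$. In the three cases, $1+\alpha\sigma_i$ equals $G_i/F_i$, $dG_i/dF_i$ and $(1-G_i)/(1-F_i)$, evaluated at $m_i$.

Let $E_0$ denote expectation when $(m,s)$ is computed from $y$. Apply (10) with $h_i=1$ to both $y$ and $z^\alpha$. It shows that $Z$ is the density of the law of $(m(z^\alpha),s(z^\alpha))$ with respect to that of $(m(y),s(y))$.

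In particular, the polynomial $\alpha\mapsto E_0Z$ equals one on $(0,1/2]$. Its quadratic coefficient $\sum_{i<k}E_0\sigma_i\sigma_k$ therefore vanishes. By (A2) and (3),
$$\mathcal I:=E_0\Big(\sum_i\sigma_i\Big)^2=\sum_iE_0\sigma_i^2\le\mathrm{df}+\kappa^{-2}E\sum_iu_i(\hat\mu_i)^2\le\mathrm{df}+Cr .$$
Now $1-Z\le-\log Z$, and $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. It follows that $E_0(1-Z)_+\le\alpha\sqrt{\mathcal I}+\alpha^2\mathcal I$. The left side is at most one, so
$$E_0(Z-1)_+=E_0(1-Z)_+\le2\alpha\sqrt{\mathcal I}.\tag{11}$$
This bounds the total variation distance between the laws of the pairs $(m,s)$, and hence between the laws of the fits. $\square$

**Proof of Theorem 3**

Fix $\lambda$ attaining the minimum in (6). Put $\eta=\epsilon/8$ and $\alpha_0=\eta^2/\sqrt{1+\mathcal I}$, with $\mathcal I$ as above. If $\alpha_0<1/n$, then (6) follows from $R\le2Bn$. Otherwise choose $\alpha\in\mathcal A$ with $\alpha_0/2<\alpha\le\alpha_0$, and let $j=(\lambda,\alpha)$.

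Let $\Omega_1$ be the event that $Z\le1+\eta$ at $(m(z^\alpha),s(z^\alpha))$. By (11),
$$\Pr(\Omega_1^c)=E_0\{ZI(Z>1+\eta)\}\le\frac{1+\eta}\eta E_0(Z-1)_+\le4\eta=\epsilon/2 .$$

Apply (10) to $z^\alpha$, with $h_i=I(i\in D_\alpha)$ for one index $i$ and all other factors equal to one. For that index, $p_i^-=\alpha\tau$, $p_i^+=\alpha(1-\tau)$ and $\nu_i=0$. Therefore
$$E(W_j\mid m,s)=\sum_iR_i(m_i)\Big\{\frac{\tau I(s_i=-1)}{G_i(m_i)}+\frac{(1-\tau)I(s_i=1)}{1-G_i(m_i)}\Big\}\le\frac{\varphi(m,s)}{1-\alpha},$$
where $\varphi$ is the same sum with $F_i$ in place of $G_i$.

For the original data, $s_i=-1$ means $y_i<L_i$, and then $m_i=L_i$. Similarly, $s_i=1$ means $y_i>U_i$, and then $m_i=U_i$. Conditioning on $(y_k)_{k\ne i}$ and using (4),
$$E_0\varphi=\sum_iE\{\tau R_i(L_i)+(1-\tau)R_i(U_i)\}=r+\Gamma .$$
Consequently
$$E\{W_jI(\Omega_1)\}\le\frac{E_0\{\varphi ZI(Z\le1+\eta)\}}{1-\alpha}\le\frac{1+\eta}{1-\eta^2}(r+\Gamma)=\frac{r+\Gamma}{1-\eta}.$$

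Let $\Omega_2$ be the event in Theorem 1(ii), with $\eta$ in place of $\epsilon$ and $x=\log(6/\epsilon)$. Then $\Omega=\Omega_1\cap\Omega_2$ has probability at least $1-\epsilon$, and
$$E\{R(\mu^*)I(\Omega)\}\le\frac{1+\eta}{1-\eta}(r+\Gamma)+\frac{4H}{\eta^2}\sqrt{1+\mathcal I}.$$
This implies (6). $\square$

**Proof of Theorem 4**

The tuning $(0,0)$ returns the truncated data, and $(2,0)$ returns zero. Put $\sigma=1/(20\gamma)$. Consider the models with $\mu^0\in\{-1,1\}^n$ and $N(0,\sigma^2)$ errors. Consider also the null model with $\mu^0=0$ and errors from $\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$. All of them satisfy (A1) and (A2), with $a=1$ and constants depending only on $\sigma$.

Suppose $\check\mu$ satisfies the stated bound. Let $\mathcal B$ be the event that $|\check\mu_i|\le1/2$ for at least half of the indices. In the null model, $\min_\lambda r_\lambda=0$. By (3) and Markov's inequality, $\mathcal B$ then has probability at least $0.8$ for large $n$.

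The null law of $y$ is the average of its laws under the $2^n$ other models. So $\Pr(\mathcal B)\ge0.8$ in one of those models. In that model $|u_i(t)|\ge0.4$ for $|t-\mu_i^0|\ge1/4$, and hence $R_i(v)\ge1/10$ for $|v|\le1/2$. Thus
$$E\{R(\check\mu)I(\Omega)\}\ge0.7\,n/20=0.035\,n.$$
However, $\gamma r_{(0,0)}\le\gamma n\sigma/2=0.025\,n$. This is a contradiction for large $n$. $\square$

**Proof of Lemma 4**

(i) We use the level set description of total variation problems; see Chan and Esedoḡlu (2005) and, for graphs, Chatterjee and Ghoshal (2026). For data $z$ and a level $t\ne0$, put $x_i=I(z_i>t)$ and
$$\Psi_t(S)=\sum_{i\in S}(1-2x_i+\lambda_1\operatorname{sgn}t)+\lambda_2|\partial S|.$$
Here $|\partial S|$ counts the pairs $(i-1,i)$ with exactly one member in $S$. On $[-B,B]^n$, objective (1) equals a constant plus $\int_{-B}^B\Psi_t(\{i:m_i>t\})\,dt$.

The function $\Psi_t$ is submodular. It therefore has a smallest and a largest minimizer, and both increase when the linear coefficients decrease (Topkis, 1978). Let $S_t$ be the smallest minimizer for $t>0$ and the largest for $t<0$. These sets decrease in $t$, so they are, for almost every $t$, the level sets of a minimizer $m$.

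The level sets of any other minimizer $m'$ minimize $\Psi_t$ for almost every $t$. This gives $|m_i'|\ge|m_i|$ for all $i$, and so $m=m(z)$. The same construction with $t\in\mathbb R$ proves the statement about truncation.

Each difference $\Psi_t(S)-\Psi_t(S')$ has the form $k_0+k_1\lambda_1+k_2\lambda_2$ with integers $|k_l|\le n$. The map $m^\lambda$ depends only on the signs of these $(2n+1)^3$ affine functions of $\lambda$. They have $O(n^6)$ sign patterns in the plane.

(ii) Let $k(m)$ be the number of blocks of $m$. A block of $\hat\mu$ whose value is not $0$ or $\pm B$ contains an interpolated point. Otherwise the objective would be locally affine, hence constant, in that value, and moving the value toward zero would reduce the norm. A block with value $\pm B$ contributes at least $c$ to $R(\hat\mu)$. Zero blocks are not adjacent. Hence
$$Ek(\hat\mu)\le2\,\mathrm{df}+Cr+1.$$

Define
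$$O(m)=\sum_i\int_{\mu_i^0}^{m_i}\{F_i(t)-I(y_i\le t)\}\,dt.$$
Condition on $(y_k)_{k\ne i}$ in the $i$th term. The integral up to $L_i$ has mean zero, so Lemma 1(ii) gives
$$EO(\hat\mu)=\sum_iE\int_{L_i}^{U_i}F_i(1-F_i)\,dt\ge\frac\kappa2\sum_iE(U_i-L_i).\tag{12}$$

For fixed $m$, Hoeffding's inequality gives $\Pr\{O(m)>\|m-\mu^0\|_2\sqrt x\}\le e^{-x}$. At most $n^{Ck}$ vectors have $k$ blocks and values in a grid of mesh $1/n$ in $[-B,B]$. Rounding to this grid changes both $O(m)$ and $\|m-\mu^0\|_2$ by at most one. A union bound therefore yields a variable $\chi\ge0$ with $\Pr(\chi>x)\le e^{-x}$ such that
$$O(m)\le1+(1+\|m-\mu^0\|_2)\sqrt{Ck(m)\log n+\chi}\qquad\text{for all }m\in[-B,B]^n.$$
Combine this with (3), (9), (12) and the Cauchy–Schwarz inequality:
$$\mathrm{df}\le C(1+r)+C\sqrt{(1+r)(1+r+\mathrm{df})\log n}.$$
Solving for $\mathrm{df}$ proves (ii).

(iii) If $\lambda_1>1$, the fit is identically zero and $\Gamma=0$. Assume $\lambda_1\le1$. Every maximal run of $S_t$ or of its complement, other than the whole index set, then has length at least $\lambda_2/2$. Indeed, reversing a run of length $l$ saves at least $\lambda_2$ in $\Psi_t$ and costs at most $2l$.

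Fix $t$ and put $f_i=I(i\in S_t)$. This is an increasing function of the independent bits $x_1,\dots,x_n$, whose means $p_i$ lie in $[\kappa,1-\kappa]$. Let $\pi_{il}$ be the probability that changing $x_i$ changes $f_l$. For almost every $t$, $\pi_{ii}$ is the quantity $\pi_i(t)$ in (8).

Let $0<\eta<1$, and let $\mathcal J$ be an interval of indices on which $\mu_i^0-t$ has a constant nonzero sign. We claim that, for $n\ge n_0(\eta)$,
$$\sum_{i\in\mathcal J}\pi_i(t)\le C\eta\sum_{i\in\mathcal J}w_i(t)+C_\eta.\tag{13}$$

*Step 1: one window.* Let $K\subset\mathcal J$ be an interval of length $k$, and put
$$Y=\sum_{i\in K}\frac{x_i-p_i}{p_i(1-p_i)}.$$
We use the argument behind the level-one inequality for Boolean functions (Talagrand, 1996). Monotonicity gives $\sum_{i\in K}\pi_{il}=E(f_lY)$. The indicator that $l$ is wrong is $f_l$ or $1-f_l$, and $EY=0$. Splitting at $|Y|=\eta k$ and using Hoeffding's inequality,
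$$\sum_{i\in K}\pi_{il}\le\eta kw_l+Cke^{-c\eta^2k}.$$
If changing $x_i$ changes $f_i$ but not $f_l$, then $f_i\ne f_l$ for one of the two values of $x_i$. Hence $\pi_i\le\pi_{il}+\kappa^{-1}\Pr(f_i\ne f_l)$. Summing over $i\in K$ and averaging over $l\in K$,
$$\sum_{i\in K}\pi_i\le\eta\sum_{l\in K}w_l+Cke^{-c\eta^2k}+\frac k\kappa\Pr(f\text{ is not constant on }K).\tag{14}$$

*Step 2: summing over windows.* Put $T=\lceil(\log n)/(c\eta^2)\rceil$. For large $n$ we have $1+2/\eta\le T\le\eta\lambda_2/2$. Split $\mathcal J$ into two halves. Starting from each end of $\mathcal J$, divide the corresponding half into windows of lengths $1,2,\dots,T,T,\dots$, shortening the last one if necessary.

The middle terms of (14) sum to at most $C_\eta$ over these windows. The windows shorter than $1+2/\eta$ have total length at most $C_\eta$.

Consider any other window, of length $k$, on which $f$ is not constant. There are at least $k(k-1)/2$ points of $\mathcal J$ on each side of it. At a place in the window where $f$ changes, one of the two adjoining runs is wrong at all of its points in $\mathcal J$. This run has at least
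$$\min\{\lambda_2/2,\ k(k-1)/2\}\ge k/\eta$$
points in $\mathcal J$. Each run adjoins at most two changes. The total length of these windows is therefore at most $2\eta$ times the number of wrong points in $\mathcal J$. Taking expectations and summing (14) proves (13).

*Step 3: integrating over levels.* Take $\eta=\delta^2$ and a partition that defines $J(\delta)$. For a given $t$, each interval $\mathcal J$ of the partition is of one of two kinds.

If $|\mu_i^0-t|\le2\delta$ throughout $\mathcal J$, then (3) and (8) give $\pi_iu_i^2\le C\delta w_i|u_i|$ on $\mathcal J$.

Otherwise $\mu_i^0-t$ has constant sign and absolute value at least $\delta$ on $\mathcal J$, so $|u_i|\ge c\delta$. Then (13) gives
$$\sum_{i\in\mathcal J}\pi_iu_i^2\le C\delta\sum_{i\in\mathcal J}w_i|u_i|+C_\delta.$$
Sum over the intervals, integrate over $t\in(-B,B)$ and apply (8). $\square$

**Proof of Theorem 5**

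Let $\eta=\epsilon/8$. By Lemma 4(i), $H=(\log n)^2$ satisfies the condition of Theorem 3 at level $\eta$ for large $n$. For any $\lambda$ with $\lambda_2\ge(\log n)^2$, parts (ii) and (iii) of Lemma 4 bound the right side of (6) by
$$(1+\eta)(1+C\delta)r_\lambda+C_\delta J(\delta)+C_\eta(\log n)^{5/2}\sqrt{1+r_\lambda}.$$
The last term is at most $\eta r_\lambda+C_\eta'(\log n)^5$. Choose $\delta$ so that $C\delta\le\eta$. The coefficient of $r_\lambda$ is then at most $(1+\eta)^2+\eta\le1+\epsilon$. Taking the infimum over $\lambda$ completes the proof. $\square$
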